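# A Short Convergence Proof for Payoff Manipulation in Repeated Multi-Objective Stackelberg Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the longEU policy of Srisawad, Branke and Tran-Thanh, with which a leader learns how to pay a follower whose linear utility is unknown. We give a short, self-contained proof that the policy converges to the optimal manipulation. For the two-objective version based on acceptance probabilities, the proof consists of two inequalities and a telescoping sum. It never computes the offer that the policy makes, and it gives an error bound of order $t^{-1/2}$. For the random-weight version, one convexity inequality handles any number of objectives. The original statements leave the meaning of convergence unspecified. We make it precise, and show by small examples that the stronger readings are false.

## 1 Introduction

In a Stackelberg game, a follower chooses an action after seeing that of a leader. With vector payoffs, the players may value the objectives differently, so a transfer that costs the leader little can change the follower's choice. Finding the cheapest such transfer requires knowledge of the follower's preferences, which the leader must gather from accepted and rejected offers.

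Srisawad, Branke and Tran-Thanh [9] formulate this learning problem and propose the long-term expected utility (longEU) policy. Their main result is that, over an infinite horizon, its manipulation cost converges to the optimal one. They state this for the Probabilistic Feasible Region (PFR) version with two objectives [9, Theorem 4], and for the Random-weight Minimal Cost (RWMC) version with any number of objectives [9, Theorem 5].

Their proof for PFR first reduces to single-objective costs. It then separates three sign cases, solves for the policy's offer in closed form, follows the relative position of that offer in a cost interval, and finally extends from $1\times2$ games to general ones. Their argument for RWMC is brief, but its last step infers that an interval which keeps shrinking has length tending to zero. This inference can fail (Section 6.2).

The contribution of this paper is a proof that needs none of these steps. Since weights sum to one, adding $\eta$ to every coordinate of an offer costs the leader exactly $\eta$ and gives every possible follower exactly $\eta$. We compare the chosen offer with two such *top-ups*. One comparison shows that the policy's score is large whenever the leader is far from optimal. The other shows that the scores have a finite sum. The same device gives a complete proof for RWMC. No external result is used beyond elementary compactness and probability.

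## 2 Problem Formulation: Manipulation with Known Best Responses

We work in the setting of the two theorems of [9]. The action sets are finite. Actions $l$ and $f$ give the leader and follower payoffs $X^L(l,f),X^F(l,f)\in\mathbb R^D$. Utilities are linear, with strictly positive weights $w^L,w^F$ in the simplex
$$\mathcal W=\Big\{w\in\mathbb R^D:\ w\ge0,\ \textstyle\sum_d w_d=1\Big\}.$$
Distances between weights are taken in the maximum norm, so they are at most 1. The leader does not know $w^F$, but knows the follower's best response $BR(l)$ to each $l$.

A *manipulation*, or *offer*, is a triple $m=(l,f,c)$ with cost vector $c\ge0$. This is constraint (C1) of [9]. Write
$$U(m)=w^L\cdot\big(X^L(l,f)-c\big),\qquad a(m)=X^F(l,f)+c-X^F(l,BR(l)).$$
A weight $w$ *accepts* $m$ if $w\cdot a(m)\ge0$. The follower plays $f$ if $w^F$ accepts the offer, and $BR(l)$ otherwise. The optimal manipulation problem for a weight $w$ is
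$$V(w)=\max\{U(m):\ w\cdot a(m)\ge0\}.\tag{OMP}$$

Every weight accepts $(l,BR(l),0)$, so $V(w)\ge u_1:=\max_lU(l,BR(l),0)$. As $w^L>0$, the set $\mathcal M=\{m:U(m)\ge u_1\}$ is compact, and the maximum in (OMP) is attained there. Fix $B>0$ such that
$$\|a(m)\|_1\le B\quad\text{and}\quad U(m)-u_1\le B\qquad\text{for all }m\in\mathcal M.$$

## 3 Solution Concept

Let $u^*=V(w^F)$, and let $\mathcal M^*$ be the set of solutions of (OMP) for $w^F$. We write $m_t\to\mathcal M^*$ if the distance from $m_t$ to this set tends to zero, where distinct action pairs are at positive distance. If the optimum $(l^*,f^*,c^*)$ is unique, this means that the actions are eventually $(l^*,f^*)$ and the costs tend to $c^*$. By compactness, for each $\varepsilon>0$ there is a $\delta>0$ such that, for $m\in\mathcal M$,
$$U(m)\ge u^*-\delta\ \text{ and }\ w^F\cdot a(m)\ge-\delta\quad\Longrightarrow\quad\operatorname{dist}(m,\mathcal M^*)<\varepsilon.\tag{1}$$

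For $\eta\ge0$, the *top-up* of $m=(l,f,c)$ by $\eta$ is $m+\eta:=(l,f,c+(\eta,\dots,\eta))$.

**Lemma 1.** *We have $U(m+\eta)=U(m)-\eta$ and $w\cdot a(m+\eta)=w\cdot a(m)+\eta$ for all $w\in\mathcal W$. If $w$ accepts $m\in\mathcal M$, then every weight within distance $r$ of $w$ accepts $m+Br$. In particular, $V$ is $B$-Lipschitz.*

*Proof.* The identities hold because weights sum to one. Moving $w$ by at most $r$ changes $w\cdot a(m)$ by at most $Br$, which gives the second claim. For the third, take $m$ to solve (OMP) for $w$. ∎

The uniform distribution on a compact convex set is taken within its affine hull. On a single point it is the point mass.

**Lemma 2.** *Let $K\subseteq\mathcal W$ be compact and convex, $x\in K$ and $0<\rho\le1$. The set $(1-\rho)x+\rho K$ lies in $K$, is within distance $\rho$ of $x$, and has uniform probability at least $\rho^{D-1}$.*

*Proof.* The set $K$ is convex with diameter at most 1, and scaling by $\rho$ multiplies its volume by $\rho^{\dim K}\ge\rho^{D-1}$. ∎

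**Definition 1.** As in [9], a game is *beneficial* if its optimal costs are non-zero. We call a game with $D=2$ *degenerate* if some optimal manipulation has both $a(m)=0$ and a zero cost coordinate.

Degeneracy requires two of the follower's payoffs to agree exactly in one objective.

## 4 Related Work

We know of no proof of these convergence theorems other than the arguments in [9]. Our proofs borrow from two areas, expected improvement and cutting-plane methods, which we take in that order.

**Expected improvement** [5] is the optimisation rule that longEU resembles, as [9] points out. For Gaussian process models, Vazquez and Bect [10] prove convergence by showing that the maximal expected improvement cannot stay bounded away from zero. Bull [3] obtains rates by comparing it with the optimality gap and with the realised improvement. Our PFR proof follows this outline. The step specific to the present problem is the bound for a rejected offer, which charges its score to the length it removes from the weight interval. Paying a small surplus to secure acceptance is familiar in principal–agent learning, e.g. [8].

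**Cutting-plane methods** supply the geometry. Lemma 2 is the standard device in the analysis of the centre-of-gravity method of Levin and Newman; see [7] and [2, Section 2.1]. The observation that compactness forces successive cuts to become shallow goes back at least to Kelley [6]. Cuts placed by random sampling are studied for convex programs in [1, 4].

## 5 Manipulation Policy

Let $m_t$ be the offer in round $t\ge1$. Each response reveals linear inequalities satisfied by $w^F$. Let $K_t$ be the closure of the feasible weight region before round $t$, and put $K_\infty=\bigcap_tK_t$. The sets $K_t$ are compact, convex and nested, and they contain $w^F$. Moreover,
$$w\cdot a(m_t)\ge0\text{ on }K_{t+1}\text{ after an acceptance},\qquad w\cdot a(m_t)\le0\text{ on }K_{t+1}\text{ after a rejection}.\tag{2}$$

The *current best manipulation* $\hat m_t$ is the best among the offers $(l,BR(l),0)$ and those accepted before round $t$. Every weight in $K_t$ accepts it. Its utility $u_t=U(\hat m_t)$ is non-decreasing and at most $u^*$.

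As in [9], the infinite-horizon policy scores an offer by its gain over $u_t$ times its acceptance probability. The two versions differ in how they assign this probability.

### 5.1 Probabilistic Feasible Region (PFR)

Let $p_t(m)$ be the probability that a uniform weight in $K_t$ accepts $m$. Among offers with $p_t(m)>0$, the policy picks any maximiser $m_t$ of the score
$$\operatorname{longEU}^+_t(m)=\big(U(m)-u_t\big)\,p_t(m).$$
The offer $\hat m_t$ has probability one and score zero, so $U(m_t)\ge u_t$ and $m_t\in\mathcal M$. A maximiser exists because $p_t$ is upper semicontinuous and $\mathcal M$ is compact.

### 5.2 Random-weight Minimal Cost (RWMC)

The policy draws $W_t$ uniformly from $K_t$ and finds, for each action pair, a cheapest offer that $W_t$ accepts. It assigns probability $1/2$ to each of these and plays the best one, unless $\hat m_t$ is better. Since $W_t$ also accepts $\hat m_t$, the policy simply solves (OMP) for $W_t$:
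$$W_t\cdot a(m_t)\ge0,\qquad U(m_t)=V(W_t).\tag{3}$$

### 5.3 Asymptotic Analysis of the longEU policy

Define the gap
$$\Delta_t=\max_{w\in K_t}V(w)-u_t.$$
It is non-increasing and lies in $[0,B]$. Under either policy, some weight in $K_t$ accepts $m_t$, so both $u^*$ and $U(m_t)$ lie in $[u_t,u_t+\Delta_t]$.

**Theorem 3.** *Let $D=2$, and let the leader use PFR.*

*(a) In every game, $\Delta_t\le B\sqrt{8/t}$ for all $t$. Consequently $U(m_t)\to u^*$ and $\hat m_t\to\mathcal M^*$.*

*(b) If the game is beneficial and not degenerate, then also $m_t\to\mathcal M^*$.*

Part (a) contains Theorem 4 of [9] in the sense used in its proof. There, convergence is the closing of a cost interval for the optimal action pair and objective $d$. The upper end of that interval gives utility $u_t$, and the lower end is the least cost that some feasible weight accepts. Its length is therefore at most $\Delta_t/w^L_d$.

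**Theorem 4.** *Let $D$ be arbitrary, and let the leader use RWMC. In every game, $U(m_t)\to u^*$ almost surely, and $m_t\to\mathcal M^*$ in probability.*

This is Theorem 5 of [9] with the mode of convergence supplied. By (1), it also gives $\hat m_t\to\mathcal M^*$ on almost every run with infinitely many acceptances.

Both theorems are proved in Appendix A. Appendix B adapts the proofs to finite horizons and to the middle-weight variant (MWMC) of [9].

## 6 Examples

The following games satisfy all the hypotheses in [9], and they show where the convergence statements stop being true. Each has one leader action and two follower actions, with $K_1=\mathcal W$ and
$$X^L=\big[\,0\quad(2,\dots,2)\,\big],\qquad X^F=\big[\,b\quad0\,\big].$$
A weight $w$ accepts the cost $c$ for $f=2$ exactly when $w\cdot c\ge w\cdot b$. The cheapest such cost pays $w\cdot b/w_d$ in an objective $d$ that maximises $w_d/w^L_d$.

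### 6.1 2D Game: Exploring Forever

Take $b=(1,0)$, $w^L=(\frac12,\frac12)$ and $w^F=(\frac34,\frac14)$. The unique optimal cost is $(1,0)$, and the game is degenerate. Suppose that the feasible values of $w_1$ form an interval $[\alpha,1]$ with $\alpha<\frac12$, as they do initially.

The cost $(1,0)$ is accepted by all weights and reveals nothing. A cost with $c_1<1$ is accepted exactly when $w_1$ is at most some threshold $\theta<1$. If $\theta\ge\frac12$, then $c_1+c_2\ge1$, so this cost saves nothing over $(1,0)$. For $\theta<\frac12$, the cheapest cost with that threshold is $(0,\theta/(1-\theta))$. It is rejected and leaves the interval $[\theta,1]$. Thus the left endpoint always stays below $\frac12$ (almost surely, under RWMC).

- Under PFR, some offer of the last kind always has positive score, whereas $(1,0)$ has score zero once it has been accepted. Hence $c_1=0$ in all rounds but at most one. Theorem 3(b) is therefore false without non-degeneracy.
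- Under RWMC, the region stays fixed until a weight with $w_1<\frac12$ is drawn. Hence $c_1=0$ infinitely often, almost surely. The offers in Theorem 4 therefore need not converge almost surely.

### 6.2 2D Game: Never Accepted

Take $b=(1,1)$ and $w^L=w^F=(\frac12,\frac12)$. The follower accepts exactly when $c_1+c_2\ge2$, and $u^*=1$. For $W_t\ne w^F$, RWMC offers a total of $1/\max_dW_{t,d}<2$. The rejection cuts the interval at $W_t$ and leaves $w^F$ in its interior. Almost surely, then, every offer is rejected and $u_t=0$ for all $t$. The offers approach $\mathcal M^*$, but the current best manipulation does not, and the cost interval of [9] does not close.

### 6.3 3D Game: Exact Centroids

For $D>2$, MWMC uses an average of random samples as its weight. Replacing this average by the exact centroid can destroy convergence. Take $b=(0,0,1)$, $w^L=(1,2,2)/5$ and $w^F=(2,17,1)/20$. The unique optimal cost is $(0,\frac1{17},0)$.

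The first centroid leads to the cost $(1,0,0)$, which is accepted and reveals $w_1\ge w_3$. While only objective 1 is paid, all cuts pass through $(0,1,0)$. The region thus remains a triangle with that apex and with its base on $w_2=0$. The base is halved in each round, and the centroid satisfies $w_1\ge w_2=\frac13\ge w_3$. So objective 1 is paid forever.

## 7 Conclusion and Future Directions

Convergence of longEU can be proved without finding the offers that it makes. For PFR, it is enough that the chosen offer scores at least as well as two top-ups. For RWMC, it is enough that late cuts remove only a thin part of the feasible region.

Two questions remain. Our bound for a rejected PFR offer uses that the region is an interval, so more objectives would need a substitute for length. Also, an offer of nearly optimal utility may still be rejected, so a cumulative regret bound would require control of the number of rejections.

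# Appendix

## A Mathematical proof

### A.1 Proof of Theorem 3

The region $K_t$ is an interval. Let $\ell_t\le1$ be its length, and let $E_t\ge0$ be the score of $m_t$. We show that
$$\frac{\Delta_t^2}{4B}\ \le\ E_t\ \le\ (u_{t+1}-u_t)+B(\ell_t-\ell_{t+1}).\tag{4}$$

**Lower bound.** We may assume $\Delta_t>0$. Some $z\in K_t$ accepts an offer $m$ with $U(m)=u_t+\Delta_t$. By Lemma 1, the top-up $m+\Delta_t/2$ has gain $\Delta_t/2$ and is accepted by all weights within $\Delta_t/(2B)$ of $z$. By Lemma 2, these weights have probability at least $\Delta_t/(2B)$. The top-up thus scores at least $\Delta_t^2/(4B)$, and so does $m_t$.

**Upper bound.** Write $E_t=gp$, where $g=U(m_t)-u_t\ge0$ and $p=p_t(m_t)>0$. Both terms on the right of (4) are non-negative. If $m_t$ is accepted, then $E_t\le g=u_{t+1}-u_t$.

If $m_t$ is rejected, then $K_t$ splits into an accepting subinterval of length $p\ell_t$ and a rejecting one of length $(1-p)\ell_t$. The latter is relatively open and contains $w^F$, so $p<1$. Its closure contains $K_{t+1}$, so $p\ell_t\le\ell_t-\ell_{t+1}$. By Lemma 1, all of $K_t$ accepts $m_t+B(1-p)\ell_t$. This top-up cannot score more than $m_t$, so
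$$g-B(1-p)\ell_t\le gp.$$
Rearranging and dividing by $1-p$ gives $g\le B\ell_t$. Hence $E_t\le Bp\ell_t\le B(\ell_t-\ell_{t+1})$.

**Part (a).** Sum (4) over the first $t$ rounds. Since the gap is non-increasing,
$$\frac{t\,\Delta_t^2}{4B}\le(u_{t+1}-u_1)+B\ell_1\le2B.$$
This is the stated bound. It gives $U(m_t)\to u^*$ and $u_t\to u^*$. As $w^F$ accepts $\hat m_t$, (1) gives $\hat m_t\to\mathcal M^*$.

**Part (b).** Let $m^*\in\mathcal M^*$ be a limit point of $(\hat m_t)$, with cost $c^*\ne0$, and let $z\in K_\infty$. Then $z$ accepts every $\hat m_t$, and hence $m^*$. Also $V(z)\le\lim(u_t+\Delta_t)=u^*$. So $m^*$ solves (OMP) for $z$.

If both coordinates of $c^*$ are positive, this forces $z=w^L$, since otherwise a small move of $c^*$ orthogonal to $z$ would raise $U$. If only one is positive, it forces $z\cdot a(m^*)=0$, since otherwise that coordinate could be lowered. In this case $a(m^*)\ne0$ by non-degeneracy. Either way there is only one possible $z$, so $\ell_t\to0$.

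Some weight in $K_t$ accepts $m_t$, so $w^F\cdot a(m_t)\ge-B\ell_t$. Part (a) and (1) now give $m_t\to\mathcal M^*$. ∎

### A.2 Proof of Theorem 4

Put $a_t=a(m_t)$ and $h_t=\max_{w\in K_t}\operatorname{dist}(w,K_\infty)$. The regions are compact and nested, so $h_t\to0$ on every run.

**Fact.** For $x\in K_t$ and $0<\lambda<1$,
$$W_t\in\lambda x+(1-\lambda)K_t\quad\Longrightarrow\quad x\cdot a_t\ge-Bh_t/\lambda.\tag{5}$$

Indeed, if $m_t$ is accepted, then $w\cdot a_t\ge0$ on $K_\infty$ by (2), so $x\cdot a_t\ge-Bh_t$. If it is rejected, then $w\cdot a_t\le0$ on $K_\infty$, so $w\cdot a_t\le Bh_t$ on $K_t$. In that case (3) gives $0\le W_t\cdot a_t\le\lambda\,x\cdot a_t+Bh_t$.

**Utilities.** Let $x_t$ and $z_t$ be the lexicographically first minimiser and maximiser of $V$ on $K_t$. Fix $0<\lambda<\frac12$. Given the past, the event
$$W_t\in\lambda x_t+(1-2\lambda)z_t+\lambda K_t$$
has probability at least $\lambda^{D-1}$ by Lemma 2. Almost surely it therefore occurs infinitely often. When it occurs, $W_t$ is within $2\lambda$ of $z_t$, and (5) shows that $x_t$ accepts $m_t+Bh_t/\lambda$. By Lemma 1 and (3),
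$$V(z_t)-2\lambda B\ \le\ V(W_t)\ =\ U(m_t)\ \le\ V(x_t)+Bh_t/\lambda.$$
The difference $V(z_t)-V(x_t)$ is non-increasing, so its limit is almost surely at most $2\lambda B$. Taking $\lambda=\frac13,\frac14,\dots$ shows that the limit is almost surely zero. Both $W_t$ and $w^F$ lie in $K_t$, so $U(m_t)=V(W_t)\to u^*$ almost surely.

**Offers.** Apply (5) with $x=w^F$ and Lemma 2 with $\rho=1-\lambda$. For every $\delta>0$,
$$\mathbb P\big[w^F\cdot a_t<-\delta\big]\ \le\ 1-(1-\lambda)^{D-1}+\mathbb P\big[Bh_t>\lambda\delta\big].$$
Letting $t\to\infty$ and then $\lambda\to0$ shows that the left side tends to zero. Together with $U(m_t)\to u^*$ and (1), this gives $m_t\to\mathcal M^*$ in probability. ∎

## B Additional Results

### B.1 PFR with a finite horizon

The limit $T\to\infty$ can also be taken after running the finite-horizon policy. Up to an increasing affine transformation, the horizon-$T$ score in [9, Eq. (3)] is
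$$\operatorname{longEU}^+_t(m)-\frac{\big(1-p_t(m)\big)\big(u_t-U(l,BR(l),0)\big)}{T-t+1}.$$
The subtracted term vanishes when $p_t(m)=1$. It always lies in $[0,R/(T-t+1)]$, where $R=u^*-\min_lU(l,BR(l),0)$.

Put $E_t=\operatorname{longEU}^+_t(m_t)$. The upper bound in (4) is trivial if $p_t(m_t)=0$. Otherwise its proof still applies, because it compares $m_t$ only with offers of probability one. The lower bound loses at most $R/(T-t+1)$. Summing gives
$$\Delta_T^2\le\frac{4B\big(2B+R(1+\ln T)\big)}{T}\longrightarrow0.$$

### B.2 Middle-Weight Minimal Cost (MWMC)

Theorem 4 also holds for MWMC, which changes only the choice of $W_t$.

For $D>2$, the weight is the average of $N$ samples from $K_t$. We take these to be independent and uniform, which [9] approximates by MCMC. The average lies in a convex set whenever all the samples do, so Appendix A.2 applies with exponent $N(D-1)$ in place of $D-1$.

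For $D=2$, the weight is the midpoint of $K_t$, with a switch to uniform draws whenever the weight would repeat. On runs with infinitely many uniform draws, the argument for utilities applies along those rounds.

On any other run, the midpoint eventually moves in every round. A repeated offer reveals nothing, so eventually each offer is new. Only finitely many offers have $c=0$ or $a(m)=0$. Every other solution of (OMP) for the midpoint satisfies $W_t\cdot a_t=0$ with $a_t\neq0$, and so halves the interval. Thus $W_t\to w^F$ and $U(m_t)=V(W_t)\to u^*$.

Finally, the midpoint lies in $\lambda w^F+(1-\lambda)K_t$ whenever $\lambda\le\frac12$, so the argument for offers is unchanged.
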